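# Multi-Constrained QoS Routing: Approximation Ratio O(log²(1/δ)) in 2^{δK} Times Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider routing in a directed graph with n vertices whose edges carry K ≥ 2 nonnegative rational weights. The first additive constraint must hold exactly, and the largest relative use of the other K − 1 constraints is to be minimized. Xue, Zhang, Tang and Thulasiraman gave a polynomial time (1 + ε)(K − 1)-approximation, and an approximation scheme whose running time grows like n^{K−1}. We treat K as part of the input. For every δ ∈ (0, 1/2], we give a deterministic O(log²(1/δ))-approximation that runs in 2^{δK}L^{O(1)} time, where L is the encoding size. In polynomial time this yields the ratio O(log² Q), with Q = max{2, K/log n}. Assuming the randomized Gap Exponential Time Hypothesis, we show that the ratio is optimal up to a factor O(log log(1/δ)) as δ → 0, among algorithms whose exponent of L does not depend on δ.

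**Index Terms—** QoS routing, many additive constraints, approximation algorithms, time–approximation trade-offs.

## 1. INTRODUCTION

A route with Quality-of-Service (QoS) guarantees has to respect several end-to-end bounds, for example on delay and cost. Each bound applies to the sum of one edge weight along the route. The number K of weights becomes large when a route must stay acceptable under many traffic scenarios, or must limit its use of many shared resources. Deciding feasibility is NP-hard already for K = 2. We study the optimization problem OMCP of Xue et al. [20], which enforces one bound and approximates the others.

For fixed K, much is known. Hassin [14] and Lorenz and Raz [18] designed approximation schemes for K = 2. Xue et al. obtained ratio (1 + ε)(K − 1) in O(mn log log log n + mn/ε) time on graphs with m edges [20, Theorem 5.2]. They also obtained ratio 1 + ε in O(mn log log log n + m(n/ε)^{K−1}) time [20, Theorem 5.3]. Following [2], Ashvinkumar [1] reached near-linear time for every fixed K and ε, when all bounds may be exceeded by a factor 1 + ε.

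For growing K, one can merge the weights in groups of ρ, as in the scenario aggregation of Chassein and Goerigk [7], and then run an approximation scheme. This gives ratio O(ρ) in time exponential in K/ρ.

Other work on large K concerns the robust shortest path problem, which is OMCP without the enforced bound. Kasperski and Zieliński [16] achieved ratio O(√(n log K/log log K)) in polynomial time. Bamas, Li and Rohwedder [4] achieved O(n^ε) in n^{O(1/ε)} time for polynomially bounded K. Li, Xu and Zhang [17] achieved O(log n log K) in quasi-polynomial time. Carlson, Makarychev and Mosenzon [5] proved hardness Ω(log² n/(log log n)⁴), also for quasi-polynomial time, unless NP has deterministic subexponential algorithms. See [6] for a recent account.

Our results are as follows.

1. For every δ ∈ (0, 1/2], OMCP has a deterministic O(log²(1/δ))-approximation with running time 2^{δK}L^{O(1)} (Theorem 5.1). Thus any ratio ρ above an absolute constant costs time exponential in K/2^{Ω(√ρ)}, instead of K/ρ.
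2. In polynomial time, the ratio (1 + ε)(K − 1) of [20] drops to O(log² Q), where Q = max{2, K/log n} (Corollary 5.1). For K = n^{O(1)}, this is asymptotically at least as good as the quasi-polynomial time guarantee of [17]. For K = (log n)^{O(1)}, it is O((log log n)²).
3. Under randomized Gap-ETH, polynomial time algorithms have ratio Ω(log² Q/log log Q) on instances with K ≤ Q log n. This holds for every polynomial time computable Q = Q(n) ≤ n that tends to infinity (Theorem 6.1).

Our constants and the degree of our polynomial are large, and the running time depends on the encoding of the weights. We claim no gain for fixed K.

Several ingredients have precedents. Prices that grow exponentially with load are standard in online routing [3]. Recursive halving of a path appears in [8] and [17], and recursive calls that stop on overflow appear in [11]. Our use of weights is inspired by iterative reweighting [9] and by the charging of volume growth across scales in [12]. Section 5 uses scaling with reduced weights [13]. Section 6 uses the recursive composition of graphs from [15] and [5].

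Section 2 fixes the notation, and Section 3 develops the labels on which our search operates. Section 4 solves a colored path problem, and Section 5 reduces OMCP to it. Section 6 proves the lower bound, and Section 7 concludes.

## 2. DEFINITIONS AND NOTATIONS

Logarithms have base 2. The weight of a path or walk is the sum of its edge weights. The encoding size of an instance is L.

**Definition 2.1 (OMCP [20]).** INSTANCE: a directed graph G = (V, E) with n vertices, nonnegative rational edge weights ω₁, …, ω_K, positive rational bounds W₁, …, W_K, and vertices s ≠ t. PROBLEM: among the s–t paths π with ω₁(π) ≤ W₁, minimize max_{2≤k≤K} ω_k(π)/W_k.

We write ν* for the optimal value. As in [20], we assume that some s–t path meets the first bound. Deleting cycles increases none of the K weights, so it is enough to find a walk.

**Definition 2.2 (CP, colored path).** INSTANCE: an acyclic directed graph D with vertices s ≠ t, in which each edge has at most one color from {1, …, K}, and a power of two U ≥ 12K. Put u = 1/U. The *load* of a color on a path is u times the number of edges of that color. An s–t path is *feasible* if all its loads are at most 1. PROBLEM: provided that a feasible path exists, find an s–t path with small maximum load.

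We write |D| for the number of vertices and edges of D.

**TABLE 1. Notation of Sections 3 and 4**

| Symbol | Meaning |
|---|---|
| b | trade-off parameter |
| g_k, T | price of color k, and total rise of all prices |
| β | balance of a label |
| (z, ℓ), ψ, θ | a meter, its potential, and its ceiling |
| a(I), e(I) | anchor and exit slot of a window I |
| ‖A‖ | total weight of a set A of items |

## 3. PRICES, METERS, AND LABELS

Fix an instance of CP and an integer b with 4 ≤ 2^b ≤ 2K. Put κ = ⌈2K/2^b⌉ and τ = 120b + 2. Then

κ ≤ K and 2K ≤ 2^b κ ≤ 4K. (3.1)

Prices will control all but κ colors. The remaining colors are controlled by meters, which need O(κ) bits of state in addition to one sum.

### A. Prices

Along a path from s, every color starts at price 1. Its price moves from g to g + 1 once ⌈τU/g⌉ edges of that color have been traversed at price g. A color whose price reaches 2^b becomes *heavy*, and its price stops changing. Up to that point its load is at most

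u Σ_{1≤g<2^b} ⌈τU/g⌉ ≤ τb + 1. (3.2)

Let g_k(π) be the price of color k at the end of π, and let T(π) = Σ_k (g_k(π) − 1). One edge raises T by at most 1.

An edge whose color is not yet heavy is *charged* u times the price at which it is traversed. Other edges are free. Every rise in price is preceded by charges of at least τ at the old price, so

charge(π) ≥ τT(π). (3.3)

For an integer r, let π[r] be the shortest prefix of π with T ≥ rκ, or π itself if there is no such prefix. We call π[r] the *r-prefix* of π. If r ≤ r′, then paths with equal r′-prefixes have equal r-prefixes.

### B. Meters

A *meter* is a pair (z, ℓ), where z ≥ 0 is a multiple of u and ℓ ≥ 0 is an integer. With {·} denoting the fractional part, its *potential* and *ceiling* are

ψ = 2^ℓ(1 + {2^ℓ z}) and θ = (⌊2^ℓ z⌋ + 2)/2^ℓ.

Note that ψ ≥ 2^ℓ, that ψ is a multiple of u, and that θ > z. There are two operations.

- *Advance:* add u to z. If 2^ℓ z is now an integer, add 1 to ℓ.
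- *Coarsen* (for ℓ ≥ 1): round z up to a multiple of 2^{1−ℓ}, then subtract 1 from ℓ.

**Lemma 3.1.** Let 2^ℓ ≤ U. Advancing raises ψ by 4^ℓ u and leaves θ unchanged. Coarsening lowers ψ by at least 2^{ℓ−1} and raises θ by at most 4/2^ℓ.

The proof is in Appendix A.

### C. Labels and Cells

A *label* λ consists of a path from s, a nonnegative integer *discount*, and a meter (z_k, ℓ_k) for each color k in the set H of heavy colors of the path. Its *balance* β is the charge of the path minus the discount. Put Ψ = Σ_{k∈H} ψ_k. The initial label λ₀ has the empty path and discount 0.

A *successor* of λ extends the path by one edge and keeps the discount. If the color of that edge thereby becomes heavy, it receives the meter (0, 0). If the color was already heavy, its meter is advanced and may then be coarsened once. So each edge gives at most two successors, and z_k is at least the load added since k became heavy.

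A label is *admissible* if

T ≤ K, β ≤ 2K, Ψ ≤ 3κ, θ_k ≤ 18 for all k ∈ H, and discount ≤ (τ − 2)K.

By (3.2), all loads on the path of an admissible label are at most τb + 19.

The *cell* of a label is the tuple formed by its last vertex, β, Ψ, H, and (ℓ_k, θ_k)_{k∈H}.

**Lemma 3.2.** One can compute an integer N = 2^{O(bκ)}(|D|U)^{O(1)} that exceeds both the number of cells of admissible labels and 2|D|·binom(K + 2κ, 2κ).

PROOF. The numbers β ∈ [−τK, 2K] and Ψ ∈ [0, 3κ] are multiples of u, so they take polynomially many values. Since |H|(2^b − 1) ≤ T ≤ K, we have |H| ≤ κ. This leaves at most binom(K + κ, κ) choices of H.

The positive integers 2^{ℓ_k} have sum at most 3κ, which leaves at most 2^{3κ} choices of the ℓ_k. Given these, there are at most Π_{k∈H} 18·2^{ℓ_k} ≤ 18^κ 2^{3κ} choices of ceilings. Both binomial coefficients are 2^{O(bκ)}, because K/κ ≤ 2^b. ∎

For the analysis, fix a feasible path π*. Consider a label ending at a vertex v of π*, and let y_k ∈ [0, 1] be the load of color k on the part of π* from s to v. The label is *good* if

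β ≤ Σ_k g_k y_k, (3.4)

and there are numbers d_k ≥ 0, k ∈ H, such that

d_k < 2^{ℓ_k−2}, (3.5)

θ_k + 16d_k/4^{ℓ_k} ≤ 2 + 16y_k, (3.6)

Ψ − Σ_{k∈H} d_k ≤ Σ_{k∈H} (1 + y_k). (3.7)

The label λ₀ is good and admissible.

**Lemma 3.3.** A good admissible label that does not end at t has a good admissible successor along the next edge of π*.

The proof is in Appendix B. The next lemma says when one label can replace another.

**Lemma 3.4.** Let λ be good, and let μ have the same cell.

1. If λ and μ have the same prices, then μ is good.
2. If their paths have a common prefix π with T(λ) − T(π) ≤ σ, then μ becomes good when its discount is raised by σ.

PROOF. Conditions (3.5)–(3.7) depend only on the cell, and (3.4) depends only on the cell and the prices. This gives the first claim. Prices never fall along a path, so

Σ_k g_k(λ)y_k ≤ Σ_k g_k(π)y_k + T(λ) − T(π) ≤ Σ_k g_k(μ)y_k + σ.

This gives the second claim. ∎

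## 4. AN ALGORITHM FOR THE COLORED PATH PROBLEM

Put B = 32⌈N^{1/b}⌉ and Γ = 5B. Then N ≤ B^b ≤ 64^b N.

A *window* of *level* j is a set I = {i2^j, …, (i + 1)2^j − 1} contained in {0, …, 2^b − 1}. Its *anchor* is a(I) = (i − 1)2^j, and its *exit slot* is e(I) = (i + 1)2^j. If I′ is a half of I, then a(I) ≤ a(I′).

An *item* has a path from s, an integer *slot*, and a positive *weight*. A *live* item also carries a label with that path, and its slot is ⌊T/κ⌋. A *dead* item carries no label, and its slot may be moved. For a multiset A of items, ‖A‖ is the total weight and dead(A) is a copy with the labels removed. The sign + denotes multiset union.

Algorithm 1 receives a window I, a set X of forbidden cells, and a multiset A with at least one live item. All items of A have slots in I and share their a(I)-prefix. The top call has the window of level b, X = ∅, and the single item λ₀ with weight N²Γ^b.

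**Algorithm 1** SEARCH(I, A, X), where I has level j

```
 1: S := ‖A‖/(NΓ^j);  Y := ∅.
 2: if j = 0 then
 3:   Z := dead(A);  C := dead(A) moved to slot e(I).
 4:   Put the labels of A in a queue.
 5:   while the queue is nonempty, remove a label λ and do
 6:     Skip λ if its cell is in X, or if this call has already
        expanded a label with the same cell and prices.
 7:     if the cell of λ is not in Y then add it to Y, add λ to Z
        with weight 1, and return (FULL, Z) if |Y| ≥ S.
 8:     Expand λ: for each admissible successor μ,
          if μ ends at t, output its path and stop all calls;
          else if the slot of μ is in I, put μ in the queue;
          else add μ to C with weight 1.
 9: else
10:   C := A;  Z := ∅.
11:   for each half I' of I, lower half first, do
12:     Z := Z + dead(C).
13:     Divide the items of C with slots in I' into groups by
        their a(I')-prefix. The groups remain part of C.
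14:     for each group A' do
15:       if A' has no live item, move it to slot e(I') and
          proceed to the next group.
16:       (flag, Z') := SEARCH(I', A', X ∪ Y).
17:       if flag = FULL then
18:         Add the cells of the labels of Z' to Y;  Z := Z + Z';
            return (FULL, Z) if |Y| ≥ S.
19:         Add to A' a copy of Z' with each discount raised by
            2^(j+1)·κ; multiply all weights in A' by B; goto 16.
20:       Replace A' by Z' in C.
21: Halve all weights in C. Raise one weight so that ‖C‖ = ‖A‖.
22: return (DONE, C).
```

The algorithm cannot afford a separate label for every price vector. Lemma 3.4 lets it keep one label per cell, at the cost of a discount. Discounts are therefore rationed. The weight of a call determines how many cells it may find. When a subcall overflows, the caller forbids the cells found, keeps a discounted representative of each, and tries again with B times the weight. Dead items pass weight on to later windows. Since weights are bounded, no label collects many discounts.

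**Lemma 4.1.** Every call has the following properties.

1. All its items have the same a(I)-prefix, and ‖C‖ ≤ 2‖A‖ at all times.
2. A DONE result has weight ‖A‖ and lies in slot e(I).
3. A FULL result has its slots in I. It has c ≥ ‖A‖/(NΓ^j) live items, whose cells are distinct and lie outside X. Its weight is at most 4cNΓ^j.

PROOF. We use induction on j. Extending a live item does not change its a(I)-prefix. Equal a(I′)-prefixes imply equal a(I)-prefixes. The claims on prefixes, slots and cells now follow from the listing, with c = |Y|. It remains to bound the weights.

Let j = 0. Every queued label exceeds the common prefix by less than 2κ in T. So at most binom(K + 2κ, 2κ) price vectors occur, and line 8 generates at most N|Y| successors in total. Whenever line 8 runs, N|Y| < NS = ‖A‖. Hence ‖C‖ ≤ 2‖A‖. A FULL result weighs ‖A‖ + c ≤ 2cN.

Let j ≥ 1, and suppose that a subcall returns FULL with c′ live items. After line 19, its group weighs

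B(‖A′‖ + ‖Z′‖) ≤ 5Bc′NΓ^{j−1} = c′NΓ^j.

Line 19 runs only while |Y| < S, so all its executions together add less than SNΓ^j = ‖A‖ to C. Lines 15 and 20 preserve weight. Hence ‖C‖ ≤ 2‖A‖.

In a FULL result, line 12 contributes at most 3‖A‖ ≤ 3cNΓ^j. Line 18 contributes at most 4cNΓ^{j−1} ≤ cNΓ^j. At every level, ‖C‖ ≤ 2‖A‖ makes line 21 possible. ∎

**Lemma 4.2.** Every label produced by the algorithm has discount at most (τ − 2)K. Consequently, all labels it keeps are admissible.

PROOF. Follow a label back to λ₀ through all extensions, copies, calls and returns. Call this sequence, read forward, its *trace*. Slots never decrease along a trace.

A discount given in line 19 for the half I′ *covers* the integers r with a(I′) ≤ r < min I′. Its amount is 4κ times the number of integers it covers, and these integers lie in [−2^{b−1}, 2^b). We show that each r is covered at most 5b times on a trace. By (3.1), the total discount is then at most

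4κ · (3/2)2^b · 5b ≤ 120bK = (τ − 2)K.

Fix r. Call a window, or a call on it, *outer* if its anchor is at most r, and *inner* otherwise. The top window is outer, and subwindows of inner windows are inner. The *block* of a slot q is the largest inner window containing q, or {q} if there is none. An outer window either contains a given block or is disjoint from it.

Let a live item with slot q ≥ r belong to some multiset. An *escort* for it is a collection of items of that multiset that have the same r-prefix as it and have slots in the block of q. We maintain an escort along the trace, observing it only in outer calls.

If r ≤ 0, we start with the initial item. Otherwise we start when the trace first reaches slot r. This happens in line 8 of a call on the outer window {r − 1}. In both cases the item is its own escort, with weight at least 1. From here on, the r-prefix of the trace stays fixed. The following situations occur.

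*(a) Waiting.* Suppose the item lies in C, either at the exit slot or in a half that has not been started. Its block is disjoint from the half being processed, so its escort is untouched.

*(b) An outer half I′.* The escort has its slots in I′. Since a(I′) ≤ r, it belongs to the item's group and is passed to the subcall with it. A result Z′ is added as a whole to Z, to the group, or to C, so an escort within Z′ stays with its item. Line 19 multiplies the weight of an escort in the group by B.

*(c) An inner half I′.* Here I′ is the block, and no discount given while I′ is processed covers r. Consider the escort at the start of this half.

- If the trace goes on in Z, its slot is still in I′. We use the dead copy of the escort made in line 12.
- If the trace goes on in C after the half is finished, its slot is e(I′). Since r < a(I′), every group meeting the escort has the r-prefix of the trace. By Lemma 4.1, each such group has been replaced by items in slot e(I′) with that r-prefix and no smaller total weight. These items form the new escort.

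*(d) An outer call of level 0.* We use the dead copy of the escort in Z or in C, according to where the trace goes on.

Thus the escort loses weight only in line 21, and by at most a factor 2. That step concerns a window with a(I) ≤ r ≤ e(I). Each level has at most three such windows, and a trace exits each window at most once. So there are at most 3(b + 1) halvings.

A discount that covers r is given at a slot above r, for an outer half. By (b), it multiplies the weight of the escort by B. By Lemma 4.1, no set C weighs more than 2^{b+1}N²Γ^b. Immediately after the P-th discount covering r, we therefore have

B^P ≤ 2^{4(b+1)}N²Γ^b ≤ 2^{9b}B^{3b} ≤ B^{5b}.

Hence P ≤ 5b. Raising a discount preserves the other conditions of admissibility. ∎

**Theorem 4.1.** Let 4 ≤ 2^b ≤ 2K. Algorithm 1 stops within 2^{O(bK/2^b)}(|D|U)^{O(1)} time. Any path it outputs has all loads at most τb + 19. If the instance of CP has a feasible path, then it outputs a path.

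PROOF. The load bound follows from admissibility.

*Running time.* The successive inputs for one group grow by a factor of at least B ≥ 2. Within one half, the last inputs of all groups together weigh at most 2‖A‖. So the inputs of the immediate subcalls of a call weigh at most 8‖A‖ in total. The inputs of all calls therefore weigh 2^{O(b)}N³.

A live item is created with weight at least 1 and keeps its slot. It is halved at most once per level, since afterwards it lies beyond the window concerned. Every input thus weighs at least 2^{−(b+1)}, and there are 2^{O(b)}N³ calls.

A call of level 0 creates O(N²) labels. We store dead items with equal path and slot as one entry, so every multiset has (2^b N)^{O(1)} entries. The denominator of each weight is a power of two whose exponent is at most the number of calls. The total time is (2^b N|D|U)^{O(1)}. Lemma 3.2 and (3.1) give the stated bound.

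*Correctness.* Suppose that π* exists and that nothing is output. The top call has S = N, which exceeds the number of cells, so it returns DONE. Say that a call is *clean* if it and all calls enclosing it return DONE.

Every label placed in the set C of a clean call is an input of some clean call of level 0. Indeed, a label at the exit slot is returned to the caller. Its slot is below 2^b by (3.1), so it eventually lies in an upper half that has not been started. A label that belongs to a group stays there through the last subcall for that group, and this subcall is clean. Repeating this step leads down to level 0.

Let 𝒢 be the set of good labels that enter the queue of a clean call of level 0. It contains λ₀. Choose λ ∈ 𝒢 that ends farthest along π* and, subject to this, has the least balance.

Suppose that λ is skipped because its cell is in X. Then an enclosing call, with a window I of level j, put that cell in its set Y on account of a label μ. This call is clean, so it went on to add a discounted copy of μ to C. The labels λ and μ share their a(I)-prefix π, and

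T(λ) − T(π) < (e(I) − a(I))κ = 2^{j+1}κ.

By Lemma 3.4, the discounted copy is good, so it belongs to 𝒢. It ends at the same vertex as λ and has smaller balance, a contradiction.

Hence λ, or a label with the same cell and prices, is expanded. That label is good by Lemma 3.4. By Lemma 3.3, it has a good admissible successor farther along π*. This successor enters the queue or C, so it belongs to 𝒢. This is again a contradiction. ∎

## 5. APPROXIMATION ALGORITHMS FOR OMCP

Keep b and τ as above, and put α = τb + 20. We first enforce a bound on a weight that takes small integer values.

**Lemma 5.1.** Let G′ be a subgraph of G with edge loads c_k(e) ∈ [0, 1] for 2 ≤ k ≤ K, and integer weights w(e) ∈ [−2n², 2n²]. Let W be an integer and v a vertex, with all these data of size L^{O(1)}. In 2^{O(bK/2^b)}L^{O(1)} time we can do one of the following.

- Find an s–t walk through v with fewer than n edges, w-weight at most W, and all loads at most α.
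- Conclude that no simple s–t path through v has w-weight at most W and all loads at most 1.

PROOF. Form an acyclic graph whose vertices record a vertex of G′, a hop count below n, the w-weight so far, and whether v has been visited. Join the states at t that have visited v and have weight at most W to a new sink.

Let U be the least power of two that is at least max{n, 12K}. Replace each copy of an edge e by a path with one uncolored edge and ⌊Uc_k(e)⌋ edges of each color k. This instance of CP has polynomial size. A simple path as in the second alternative gives a feasible path. Rounding lowers the load of a walk by less than n/U ≤ 1. Now apply Theorem 4.1. ∎

To enforce the first bound exactly, we clear denominators so that ω₁ and W₁ are integers. Algorithm 2 tests a guess ν > 0 for ν*.

**Algorithm 2** ENFORCE(ν)

```
1: c_k(e) := ω_k(e)/(νW_k) for k ≥ 2. Delete the edges with some
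   c_k(e) > 1. Set V' := V, G' := G, w := 0, W := 0, and
   γ := n·max_e ω₁(e).
2: For each v in V', apply Lemma 5.1 to G', w, W, v. If no walk is
   found, delete v from V'. Otherwise cut the walk at a visit to v
   into a prefix p_v and a suffix q_v, taking p_s and q_t empty.
3: if s or t is not in V', return failure.
4: if ω₁(p_t) ≤ W₁, return p_t.
5: if an edge e = (x,v) of G inside V' has ω₁(p_x e q_v) ≤ W₁,
   return the walk p_x e q_v.
6: For each edge e = (x,v) of G inside V', set
   ω'(e) := ω₁(p_x) + ω₁(e) − ω₁(p_v).
   Let G' consist of V' and those edges with ω'(e) < nγ.
7: w(e) := ⌊2nω'(e)/γ⌋;  W := ⌊2n(W₁ − ω₁(p_t))/γ⌋.
8: γ := γ/2; goto 2.
```

The algorithm keeps a nearly feasible walk through each relevant vertex. If two of these walks can be spliced into one that meets the first bound, it stops. Otherwise no reduced weight ω′(e) is very negative, and small integers suffice to halve the excess γ.

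**Lemma 5.2.** Algorithm 2 takes 2^{O(bK/2^b)}L^{O(1)} time when ν has size L^{O(1)}. Any walk π it returns satisfies ω₁(π) ≤ W₁, and ω_k(π) ≤ (2α + 1)νW_k for k ≥ 2. It returns a walk whenever ν ≥ ν*.

PROOF. A returned walk consists of parts of at most two stored walks and at most one further edge. Together with the tests in lines 4 and 5, this gives the bounds on its weights.

A *target* is a simple s–t path with ω₁-weight at most W₁ and all loads at most 1. We claim that at line 3:

- V′ contains every vertex of every target;
- ω₁(p_v q_v) ≤ W₁ + γ for all v ∈ V′.

Both statements hold the first time. Suppose that they hold and that line 6 is reached. Since line 4 did not return, integrality gives γ ≥ 1. Since line 5 did not return, every edge e = (x, v) inside V′ has

ω′(e) = ω₁(p_x e q_v) − ω₁(p_v q_v) > −γ.

In particular, |w(e)| ≤ 2n² on G′.

Every s–t walk π inside V′ satisfies ω′(π) = ω₁(π) − ω₁(p_t). A target therefore has ω′(π) ≤ W₁ − ω₁(p_t) < 0, so each of its edges has ω′(e) < nγ. Thus it lies in G′ and has w(π) ≤ W, and line 2 deletes none of its vertices.

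Conversely, a walk π in G′ with fewer than n edges and w(π) ≤ W satisfies 2nω′(π)/γ ≤ W + n. This gives ω₁(π) ≤ W₁ + γ/2, and the claim follows.

If ν ≥ ν*, a target exists, so line 3 never reports failure. Since line 6 requires γ ≥ 1, the number of rounds is polynomial in L. ∎

**Theorem 5.1.** There is a deterministic algorithm that, given δ ∈ (0, 1/2] and an instance of OMCP, finds an s–t path π with

ω₁(π) ≤ W₁ and ω_k(π) ≤ O(log²(1/δ))·ν*W_k for 2 ≤ k ≤ K,

in 2^{δK}L^{O(1)} time. Both hidden constants are absolute.

PROOF. First compute a shortest path for ω₁ among the edges on which all other weights vanish. If it meets the first bound, it is optimal. Otherwise ν* > 0.

Run Algorithm 2 for every positive value ν = 2^i max_{k≥2} ω_k(e)/W_k, with e ∈ E and 0 ≤ i ≤ ⌈log n⌉. Keep the best walk found and delete its cycles.

Let a be the largest value of ω_k(e)/W_k, k ≥ 2, on an optimal simple path. Then a ≤ ν* ≤ na, so some guess lies in [ν*, 2ν*]. By Lemma 5.2, the ratio is at most

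2(2α + 1) = 480b² + 8b + 82.

The time is 2^{c₁bK/2^b}L^{O(1)} for an absolute constant c₁. Take the least b ≥ 2 with c₁b/2^b ≤ δ, so that b = O(log(1/δ)). If this b has 2^b > 2K, use b = ⌊log K⌋ + 1 instead. The ratio only improves, and the exponential factor becomes K^{O(1)}. ∎

**Corollary 5.1.** With K part of the input and Q = max{2, K/log n}, OMCP has a deterministic polynomial time O(log² Q)-approximation algorithm.

PROOF. Take δ = 1/⌈Q⌉. Then 2^{δK} ≤ n. ∎

## 6. A CONDITIONAL LOWER BOUND FOR OMCP

We use the following hypothesis of Dinur [10] and of Manurangsi and Raghavendra [19].

**Definition 6.1 (randomized Gap-ETH).** There are constants ξ, η ∈ (0, 1) with the following property. No randomized O(2^{ξM}) time algorithm distinguishes, with error at most 1/3, satisfiable 3-CNF formulas with M clauses from those in which every assignment violates at least ηM clauses.

Our graphs are composed recursively, as in [15] and [5]. We use few, wide parts at each level and sample the weights. This keeps K/log n small.

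Take a formula with M clauses and an even integer h ≥ 4. Split the clauses into h² *parts* of at most ⌈M/h²⌉ clauses each. A *choice* for a part gives a truth value to each occurrence of a variable in that part, so that all its clauses are satisfied. Different occurrences of one variable may receive different values.

Let G₀ be a path with two edges. To form G_d, join in parallel one copy of G_{d−1} for each choice of a part, and join the h² resulting graphs in series. An s–t path of G_d selects a value σ(o) for every occurrence o, and a path of G_{d−1} for every part.

We define a random weight w_d on G_d. The weight w₀ is 1 on the first edge and 0 on the second. For d ≥ 1, draw a uniform occurrence o₁, a uniform occurrence o₂ of the same variable, and a uniform bit x. Independently, draw two independent copies w′ and w″ of w_{d−1}. Starting from zero:

- in the part containing o₁, add w′ on every copy whose choice has σ(o₁) = x;
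- in the part containing o₂, add w″ on every copy whose choice has σ(o₂) ≠ x.

If π′ and π″ are the subpaths of π in these two parts, then

w_d(π) = 1[σ(o₁) = x]·w′(π′) + 1[σ(o₂) ≠ x]·w″(π″). (6.1)

If the formula is satisfiable, the path that follows a satisfying assignment at every level has weight exactly 1, whatever is drawn. The other case is handled by the next lemma, proved in Appendix C. Constants in this section may depend on η.

**Lemma 6.1.** Suppose that every assignment violates at least ηM clauses. Put p = η/12, d = h + ⌈log log h⌉ and R = (ph² log h)/22. There is an explicit q = 2^{−O(h log h)} such that Pr[w_d(π) ≥ R] ≥ q for every s–t path π of G_d.

**Theorem 6.1.** Assume randomized Gap-ETH. There is a constant c > 0 such that the following holds for every integer function Q(n) ≤ n that is computable in n^{O(1)} time and tends to infinity. No randomized polynomial time algorithm achieves, with probability at least 2/3, the ratio c·log² Q(n)/log log Q(n) on all OMCP instances with n sufficiently large and K ≤ Q(n) log n. This holds even when ω₁ = 0.

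PROOF. On G_d, put ω₁ = 0 and let every bound be 1. Let ω₂, …, ω_K be independent copies of w_d, where K − 1 = ⌈3Mh^{2d}/q⌉.

A satisfiable formula gives ν* ≤ 1. The graph has at most 2^{3Mh^{2d}} s–t paths. For a formula as in Lemma 6.1, the union bound therefore gives

Pr[ν* < R] ≤ 2^{3Mh^{2d}}(1 − q)^{K−1} ≤ (2/e)^{3Mh^{2d}} < 1/10.

For some constant c₀, we have K ≤ 2^{c₀h log h}M, and G_d has at most 2^{c₀(M/h + h log h)} vertices and edges.

Suppose that the algorithm exists. Fix a small constant γ > 0, put n = 2^{⌈γM⌉}, and let h be the largest even integer with 2c₀h log h ≤ log Q(n). Then h tends to infinity with M. For large M, the graph has at most n vertices and edges, and

K ≤ M√Q(n) ≤ Q(n) log n.

Add isolated vertices to reach n vertices. Since R = Θ(log² Q(n)/log log Q(n)), a small enough c makes the assumed ratio less than R.

Accept the formula if and only if the algorithm returns a path of value below R. The error is at most 1/3. The total time is n^{O(1)} = 2^{O(γM)}, with a hidden constant independent of γ. For small γ this contradicts Gap-ETH. ∎

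An algorithm that takes δ as input and runs in 2^{δK}L^{O(1)} time is polynomial on these instances when δ = 1/Q(n). So, under the same hypothesis, the ratio in Theorem 5.1 cannot be replaced by o(log²(1/δ)/log log(1/δ)).

## 7. CONCLUSIONS

We have shown that OMCP can be approximated within O(log²(1/δ)) in 2^{δK}L^{O(1)} time, deterministically and with the first constraint enforced exactly. In polynomial time the ratio is O(log² Q), where Q = max{2, K/log n}. Under randomized Gap-ETH, this is within a factor O(log log Q) of the best possible in the range covered by Theorem 6.1. Closing that gap remains open, as does finding an algorithm with practical constants.

## APPENDIX

### A. Proof of Lemma 3.1

Put i = ⌊2^ℓ z⌋. Both z and 2^{−ℓ} are multiples of u, so advancing cannot skip a multiple of 2^{−ℓ}.

If advancing leaves ℓ unchanged, then i is unchanged and {2^ℓ z} rises by 2^ℓ u. Otherwise z becomes (i + 1)/2^ℓ. The potential then moves from 2^{ℓ+1} − 4^ℓ u to 2^{ℓ+1}, and the new ceiling is (2i + 4)/2^{ℓ+1} = θ.

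After coarsening, the potential is 2^{ℓ−1}, whereas before it was at least 2^ℓ. The new value of z is at most (i + 2)/2^ℓ = θ. The new ceiling exceeds that value by 4/2^ℓ. ∎

### B. Proof of Lemma 3.3

We first find a good successor. An uncolored edge affects none of the conditions. So let the next edge of π* have color k. It raises y_k by u.

*Case 1: k is not heavy.* The balance rises by g_k u, and the right side of (3.4) rises by at least as much. If k becomes heavy, set d_k = 0. The new meter has ψ = 1 and θ = 2, so (3.5)–(3.7) hold.

*Case 2: k is heavy.* The balance is unchanged, so (3.4) persists. Let ℓ be the value of ℓ_k before advancing. Admissibility gives 2^ℓ ≤ 3κ ≤ U/4.

If ℓ = 0, advance and keep d_k. Both sides of (3.7) rise by u, and (3.5) and (3.6) persist.

If ℓ ≥ 1, advance and add 4^ℓ u ≤ 2^{ℓ−2} to d_k. By Lemma 3.1, (3.6) and (3.7) persist, and now d_k < 2^{ℓ−1}. If (3.5) fails, then ℓ_k is still ℓ and d_k ≥ 2^{ℓ−2}. In that case, coarsen and reset d_k to 0. The potential falls by at least 2^{ℓ−1}, which exceeds the old d_k, so (3.7) holds. The ceiling rises by at most 4/2^ℓ, which is at most 16/4^ℓ times the old d_k, so (3.6) holds.

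It remains to check that this good successor is admissible. Its discount is unchanged. By (3.3) and (3.4),

τT − (τ − 2)K ≤ β ≤ T + K.

Hence T ≤ K, β ≤ 2K and |H| ≤ κ. By (3.5), Σ d_k ≤ Ψ/4, so (3.7) gives Ψ ≤ 8|H|/3 ≤ 3κ. Finally, (3.6) gives θ_k ≤ 18. ∎

### C. Proof of Lemma 6.1

Fix a path of G_i, i ≥ 1, and give each variable the majority value of its occurrences under σ. This assignment violates at least ηM clauses, and each of them has an occurrence that disagrees with the majority. There are at most 3M occurrences, so

Pr[σ(o₁) ≠ σ(o₂)] ≥ (η/3)(1/2) = 2p. (C.1)

Write (i)_j for the falling factorial, and let 0⁰ = 1. We claim that for every s–t path π of G_i and every j ≥ 1, the variable Z = w_i(π) satisfies

p^{j−1}(i)_{j−1} ≤ E binom(Z, j) ≤ i^{j−1}. (C.2)

For i = 0 we have Z = 1, and (C.2) holds. For the step from i to i + 1, condition on o₁ and o₂, and let Z′ = w′(π′) and Z″ = w″(π″). These variables are independent.

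By (6.1), if the two occurrences agree, then Z equals Z′ or Z″ with probability 1/2 each. If they disagree, then Z equals 0 or Z′ + Z″ with probability 1/2 each. By Vandermonde's identity, the conditional value of E binom(Z, j) is

½E binom(Z′, j) + ½E binom(Z″, j) + ½·1[σ(o₁) ≠ σ(o₂)]·Σ_{l=1}^{j−1} E binom(Z′, l)·E binom(Z″, j − l).

For j = 1 this equals 1. For j ≥ 2, use (C.1) and (i)_{l−1}(i)_{j−l−1} ≥ (i)_{j−2}. The expectation is at least

p^{j−1}((i)_{j−1} + (j − 1)(i)_{j−2}) = p^{j−1}(i + 1)_{j−1}.

It is at most i^{j−1} + (j − 1)i^{j−2} ≤ (i + 1)^{j−1}. This proves (C.2).

Now take i = h, j = h/2 and F = binom(Z, j). Then E F ≥ (ph/2)^{j−1}. Counting pairs of j-sets by their union gives

E F² ≤ Σ_{l=j}^{2j} 3^l E binom(Z, l) ≤ (j + 1)9^j h^{2j−1}.

By the Paley–Zygmund inequality,

Pr[F ≥ E F/2] ≥ (E F)²/(4E F²) ≥ 2^{−O(h)}.

On this event, (eZ/j)^j ≥ F ≥ (ph/2)^j/h. Since h^{1/j} ≤ 2, we get Z ≥ ph²/(8e) ≥ ph²/22.

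Finally, let q_i(z) be the minimum of Pr[w_i(π) ≥ z] over the s–t paths of G_i. By (C.1), both terms of (6.1) are present with probability at least p. Hence

p·q_{i+1}(2z) ≥ (p·q_i(z))².

Apply this ⌈log log h⌉ times, starting from i = h and z = ph²/22. The threshold becomes at least R, and the probability remains at least 2^{−O(h log h)}. ∎
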